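# Generic Stability of Multi-Parameter Semi-infinite Programs with Lower Semicontinuous Index Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-infinite optimization problems whose objective, constraints and index set depend on $k$ real parameters, where $k$ is arbitrary. The data are of class $C^\infty$, the parameters range over a compact cube, and feasible sets and index sets stay bounded under perturbation. For $k=1$, Jongen and Rückmann found that lower semicontinuity of the index set mapping is what makes the changes of the feasible set controllable.

We prove a counterpart for every $k$. For an open and dense set of data, the family is structurally stable over the largest open parameter set on which the index set mapping is lower semicontinuous. There, every small perturbation is undone by a homeomorphism that respects the parameter fibres, the feasible sets and the order of the objective values. No constraint qualification is assumed. The remaining parameters form a set of lower dimension. Over it the individual problems are matched as well, but continuity across it is not asserted. Each such family contains only finitely many topological types of problems, and at every parameter value the index set and the feasible set together have at most $k$ bifurcation points.

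**Key words:** Bifurcation point, genericity, lower semicontinuity, o-minimal structure, parametric family, semi-infinite optimization, structural stability

**AMS subject classification:** 90 C 31, 90 C 34, 58 K 25, 03 C 64

## 1. Introduction

The subject of this paper is the family of problems

$$P(t)\qquad \text{Minimize } f(x,t)\ \text{ subject to } x\in M(t),$$

where $t$ ranges over $T=[-1,1]^k$, $k\geqslant1$, and

$$\begin{aligned}M(t)&=\{x\in X\mid H(x,t)=0,\ G(x,y,t)\geqslant0\ \text{ for all } y\in Y(t)\},\\ Y(t)&=\{y\in \hat Y\mid U(y,t)=0,\ V(y,t)\geqslant0\}.\end{aligned}\tag{1.1}$$

Here

- $X=[-1,1]^n$ and $\hat Y=[-1,1]^r$,
- $f$ and $G$ are real valued, and $H,U,V$ have $m,a,b$ components,
- all functions are smooth, that is $C^\infty$, on the respective Euclidean spaces,
- the space $\mathcal F$ of data $F=(f,H,G,U,V)$ carries the topology of uniform convergence of each derivative on compact sets.

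The cubes only express boundedness. We work in the interior $\mathcal B$ of the set of data for which no $M(t)$ meets $\partial X$ and no $Y(t)$ meets $\partial\hat Y$. It takes the place of the sets CUSC and BAP of [10]. For instance, $F\in\mathcal B$ if the index sets avoid $\partial\hat Y$ and, for every $t$, each point of $\partial X$ violates an equation, or violates an inequality whose index satisfies the Mangasarian–Fromovitz condition.

Topological stability of a single feasible set was characterized in [7, 13], and structural stability of a single finite problem in [6, 14]. One-parameter families were studied in [9] for finitely many constraints and in [10, 11, 12] for infinitely many. The closest work is that of Jongen and Rückmann [10]. They show that, as long as $t\mapsto Y(t)$ is lower semicontinuous, a generic one-parameter feasible set undergoes only the changes listed in [9], whereas the birth of a component of $Y(t)$ can change it arbitrarily.

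For several parameters, germs of finite constraint systems have been classified up to $k=4$ [8], and singularities of marginal functions are studied in [1, 18]. Topological stability is generic in all dimensions for proper smooth mappings [3] and for families of unconstrained functions on compact manifolds [17]. We know of no such theorem for semi-infinite problems with several parameters.

This leaves the following questions:

- Does lower semicontinuity still control the family when $k$ is arbitrary?
- Is a generic family, together with its minimizers, stable under perturbation of all data?
- How degenerate can a single member of a generic family be?

The method of [10] rests on the Reduction Ansatz and on a list of normal forms, and neither is available for general $k$. Thom's second isotopy lemma does not apply directly either, for the following reason.

EXAMPLE 1.1. Let $k=r=2$ and $n=3$, let $Y(t)$ be the segment from $0$ to $t$, and let $G=x_3+x_1y_1+x_2y_2$. The index set mapping is continuous. Near $x=0$ we have
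$$M(t)=\{x\mid x_3\geqslant0,\ x_3+x_1t_1+x_2t_2\geqslant0\}.$$
For $t\neq0$ this is a wedge whose edge is a line. As $t\to0$ from all directions, these lines sweep out the boundary plane of $M(0)$. Thus the fibre dimension of the set of edges jumps up in the limit. This violates Thom's regularity condition for every stratification in which the edges form a union of strata.

Let $L$ be the largest relatively open subset of $T$ on which $Y$ is lower semicontinuous. Our main result, Theorem 6.1, states the following for every $k$ and for an open and dense set of data in $\mathcal B$.

- For every sufficiently small perturbation there is a homeomorphism $h$ of $T$ such that $P(t)$ is topologically equivalent to the perturbed problem at $h(t)$, for all $t\in T$.
- Over $L$ these equivalences form a single homeomorphism. It carries the feasible sets, the level sets and the global and local minimizers onto their perturbed counterparts. If $Y$ is lower semicontinuous on all of $T$, the whole family is structurally stable.
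- The cube $T$ splits into finitely many smooth manifolds along which the type of $P(t)$ is constant, and $\dim(T\setminus L)<k$.
- For every $t$, the sets $Y(t)$ and $M(t)$ together have at most $k$ bifurcation points.

We do not assert that the equivalences are continuous across $T\setminus L$, and we do not list normal forms.

Section 2 fixes the terminology and collects the results that we quote. Section 3 shows that first-order properties of generic data persist in a full neighbourhood. Section 4 uses this to count bifurcation points. Section 5 contains an isotopy theorem that ignores the edges of $M(t)$ and therefore needs no Thom condition. Section 6 combines these tools.

## 2. Notations, preliminary results

**Bifurcation points and critical points**

For $x\in M(t)$ put $Y_0(x,t)=\{y\in Y(t)\mid G(x,y,t)=0\}$. The *Extended Mangasarian–Fromovitz constraint qualification* (EMFCQ) holds at $x$ if the rows of $D_xH(x,t)$ are linearly independent and some $\xi\in\mathbb R^n$ satisfies
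$$D_xH(x,t)\xi=0,\qquad D_xG(x,y,t)\xi>0\quad\text{for all } y\in Y_0(x,t).$$
We call $\xi$ an *EMF-vector*. As in [10], the feasible points at which (EMFCQ) fails are *bifurcation points*. They form the set $M_{bp}(t)$. The system $(U,V)$ is the special case with index set $\{1,\dots,b\}$, and its bifurcation points form $Y_{bp}(t)$.

A point $\bar x\in M(t)$ is *critical* for a $C^1$-function $g$ if it is a bifurcation point after the equation $g(x)=g(\bar x)$ has been added to $H$. The critical points of $P(t)$ are those of $f(\cdot,t)$. For data in $\mathcal B$ they include all bifurcation points and all local minimizers.

**Lower semicontinuity**

The mapping $Y$ is *lower semicontinuous* (lsc) *on* a parameter set $Q$ if $\operatorname{dist}(\bar y,Y(t))\to0$ whenever $t\to\bar t$ in $Q$ and $\bar y\in Y(\bar t)$. Since $Y$ has a closed graph, this is equivalent to the continuity on $\hat Y\times Q$ of
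$$d_Y(y,t)=\min\{1,\operatorname{dist}(y,Y(t))\}.$$
We write $M|_Q=\{(x,t)\mid t\in Q,\ x\in M(t)\}$.

LEMMA 2.1. *Let $Y$ be lsc on $Q$. Then*
$$\varphi(x,t)=\min\big(\{1\}\cup\{G(x,y,t)\mid y\in Y(t)\}\big)$$
*is continuous on $X\times Q$. The set $M|_Q$ and its subset of bifurcation points are closed in $X\times Q$.*

*Proof.* Continuity is Berge's maximum theorem, and $M|_Q=\{H=0,\ \varphi\geqslant0\}$. Let $\xi$ be an EMF-vector at $(\bar x,\bar t)$. For nearby $(x,t)$, the set $Y_0(x,t)$ lies in any prescribed neighbourhood of $Y_0(\bar x,\bar t)$. Hence the orthogonal projection of $\xi$ to $\ker D_xH(x,t)$ is an EMF-vector at all nearby feasible points. □

**Equivalence**

Objects belonging to data $F'$ are marked with a prime.

DEFINITION 2.2.

(i) An *equivalence* from $P(t)$ to $P'(t')$ consists of a homeomorphism $\Phi_t:M(t)\to M'(t')$ and an increasing homeomorphism $\kappa_t:\mathbb R\to\mathbb R$ such that
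$$f'(\Phi_t(x),t')=\kappa_t(f(x,t)),\qquad x\in M(t),$$
and such that $\Phi_t$ maps the critical points onto the critical points.

(ii) The families $F$ and $F'$ are *equivalent* if there are a homeomorphism $h:T\to T$ with $h(L)=L'$ and equivalences $(\Phi_t,\kappa_t)$ from $P(t)$ to $P'(h(t))$, $t\in T$, such that
$$(x,t)\mapsto(\Phi_t(x),h(t))\quad\text{and}\quad(t,c)\mapsto(h(t),\kappa_t(c))$$
are homeomorphisms $M|_L\to M'|_{L'}$ and $L\times\mathbb R\to L'\times\mathbb R$.

Both notions are equivalence relations. Each $\Phi_t$ preserves lower level sets, global minimizers and local minimizers.

**O-minimal structures**

We use the following facts about an o-minimal expansion of the real field; see [2].

- (O1) Cell decomposition, definable choice and the formula for fibre dimensions hold. Dimension agrees with Hausdorff dimension. Definable maps are piecewise $C^1$, finite fibres have bounded cardinality, and a definable $C^1$-function on a definable manifold has finitely many critical values.
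- (O2) Suppose that a definable subset of $A\times A'$ has relatively open fibres over $A$, or that a bounded definable function on such a subset is continuous on each fibre. Then $A$ has a finite definable partition such that over each part the set is relatively open, or the function is continuous, respectively [2, Chapter 6].
- (O3) Definable sets can be triangulated, and continuous definable functions on relatively closed subsets have continuous definable extensions [2, Chapter 8].
- (O4) A nonempty set defined without parameters contains a point defined without parameters. Hence finitely many definable objects with prescribed parameter-free first-order properties can be chosen without parameters, if they exist at all.

**Verdier stratifications**

A *Verdier stratification* is a finite partition into smooth submanifolds that satisfies the frontier condition and the following condition (w). If $A\subset\operatorname{cl}A'$ are different strata, then locally near each point of $A$ there is a constant $C$ such that every unit vector in $T_zA$ has distance at most $C\|z-z'\|$ from $T_{z'}A'$, for all $z\in A$ and $z'\in A'$.

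THEOREM 2.3.

(i) (Loi [16]) *In an o-minimal structure, let $A,A'$ be definable $C^2$-submanifolds with $A\subset\operatorname{cl}A'\setminus A'$. The points of $A$ at which* (w) *fails form a definable set of dimension less than $\dim A$.*

(ii) (Verdier [21, Section 4]; see also [20]) *Let $\Gamma$ be a locally closed set with a Verdier stratification. Let $s:\Gamma\to S'$ be a proper map to an open interval, induced by a smooth function that is a submersion on every stratum. Then $\Gamma$ carries a continuous vector field $v$ with $Ds\cdot v=1$ which is smooth on and tangent to the strata, and which has a continuous local flow preserving the strata.*

Suppose that the structure has smooth cell decompositions. Then (i) and the usual descending induction on dimension give a Verdier stratification of any compact definable set, compatible with finitely many definable subsets. Each stratum is a cell of one of the smooth decompositions used in the induction.

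## 3. Persistence of definable sets

In this section $F=(F_1,\dots,F_w)$ is any finite tuple of smooth functions $F_i:\mathbb R^{N_i}\to\mathbb R$, and $\mathcal F$ is the Baire space of such tuples. Put $I=[-2,2]$. Let $\mathbb R_F$ be the ordered real field expanded by the restrictions $F_i|_{I^{N_i}}$, extended by zero. *Formulas* are first-order formulas without real parameters. A formula $\psi$ with $q$ free variables defines a set $\psi(F)\subset\mathbb R^q$.

Grigoriev [4] proved that $\mathbb R_F$ is o-minimal for generic $F$; see also [15]. We need in addition that each cell decomposition survives for *all* nearby tuples, generic or not, and so we give a full proof. The use of interpolation polynomials in place of multi-jets is due to [5, 4]. The induction in Step 4 follows the pattern of Wilkie [22].

THEOREM 3.1. (Persistence Theorem). *There is a residual set $\mathcal G\subset\mathcal F$ with the following property. Let $F\in\mathcal G$, and let $\psi_1,\dots,\psi_l$ be formulas with $q\geqslant0$ free variables. Then there are formulas $\omega_1,\dots,\omega_N$ such that, for all $F'$ in a neighbourhood of $F$, the sets $\omega_j(F')$ form a smooth cylindrical cell decomposition of $\mathbb R^q$ compatible with the sets $\psi_i(F')$. The types of the cells and the inclusions $\omega_j(F')\subset\psi_i(F')$ do not depend on $F'$.*

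*Proof.* The proof has five steps.

*Step 1. Basic sets.* For $z\in\mathbb R^d$ and $e\geqslant1$, interpolate each $F_i$ in each of its variables, in the sense of Hermite, at the nodes $z_1,\dots,z_d$, each counted $e$ times. The result $J^eF(z)$ belongs to the space $\mathcal P$ of tuples of polynomials of degree less than $de$ in each variable. Newton's formula and the integral representation of divided differences give two properties, valid also for coinciding nodes.

- (J1) The map $z\mapsto J^eF(z)$ is smooth, and it depends linearly and continuously on $F$. For $p\in\mathcal P$ we have $J^e(F+p)=J^eF+p$.
- (J2) The values $F_i(z_{j_1},\dots,z_{j_{N_i}})$, the interpolants for sublists of $z$ with multiplicities at most $e$, and the derivative $DJ^eF(z)$ are polynomial functions of $(z,J^{e+1}F(z))$ with rational coefficients.

For (J2), note that all these quantities are built from divided differences in which each $z_j$ occurs at most $e+1$ times per variable. Such differences agree for $F$ and for the polynomial tuple $J^{e+1}F(z)$.

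A *basic set* is a set
$$B=\{z\in I^d\mid (z,J^eF(z))\in Z\},$$
where $Z\subset I^d\times\mathcal P$ is semialgebraic and defined without parameters. We regard it as depending on $F$ through this description. It is given by a formula, because $J^eF(z)$ is a limit of interpolants at distinct nodes in $I$.

An *existential set* is a coordinate projection of a basic set. By (J2), the basic subsets of $I^d$ form a Boolean algebra. Existential sets are closed under finite unions, intersections, products and projections. We write $\pi_j$ for the projection to the first $j$ coordinates.

*Step 2. Transversality.* Suppose that $Z$ is also a smooth submanifold, and choose a Whitney stratification of $\operatorname{cl}Z$ compatible with $Z$. Consider the condition that the map $z\mapsto(z,J^eF(z))$, $z\in\mathbb R^d$, is transversal to all strata. It is dense by (J1) and Sard's theorem. It is open by Whitney regularity and the compactness of $I^d$. It implies transversality to $Z$.

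Among the tuples satisfying this condition, those whose map meets $Z$ form an open set. Removing the boundary of that set leaves an open and dense subset of $\mathcal F$. Let $\mathcal G$ be the intersection of these subsets over the countably many choices of $d$, $e$ and $Z$.

Fix $F\in\mathcal G$. We say that a statement holds *persistently* if it holds, with fixed descriptions, for all $F'$ near $F$. A basic set given by a submanifold $Z$ is called a *basic manifold*. It is persistently empty, or persistently a nonempty submanifold of dimension $d-\operatorname{codim}Z$. Every basic set is a finite disjoint union of basic manifolds. We obtain:

(a) An existential set is persistently empty or persistently nonempty.

(b) For a nonempty basic manifold $B$, the frontier $\operatorname{cl}B\setminus B$ is persistently contained in a finite union of basic manifolds of smaller dimension.

(c) A basic manifold $B$ is persistently a finite union of basic manifolds on which all $\pi_j$ have constant rank.

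For (b), use the basic set given by $\operatorname{cl}Z\setminus Z$. For (c), transversality and (J2) show that the subsets of $B$ on which the ranks take prescribed values are basic. Split them into basic manifolds. Those of dimension $\dim B$ are open in $B$, so the ranks on them are constant. Treat the others by induction on the dimension.

*Step 3. Every existential set $E\subset I^q$ is persistently a finite union of sets $\pi_q(B)$, where $B$ is a basic manifold on which $\pi_q$ is an immersion.*

We may assume that $E=\pi_q(B_0)$, with $B_0$ given by a submanifold $Z$. The function $g=\min\{1,\operatorname{dist}(\cdot,\operatorname{cl}Z\setminus Z)\}$ is positive on $Z$. Insert $g(z,J^eF'(z))$ as a new coordinate in position $q+1$. This gives a basic set $B_1$ with the same projection. In a fibre of $\pi_q|_{B_1}$, the points whose new coordinate is at least a given positive number form a compact set. Hence each nonempty fibre has a lexicographically largest point $z$.

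Split $B_1$ according to (c), and let $B$ be a piece containing $z$. Suppose that $\pi_q$ is not an immersion on $B$, and let $j\geqslant q$ be the largest index for which $\pi_j$ is not. The fibre of $\pi_j|_B$ through $z$ is then a manifold of positive dimension on which the coordinate $z_{j+1}$ has nonzero differential. This contradicts the choice of $z$. So the pieces on which $\pi_q$ is not an immersion can be discarded.

*Step 4. Finitely many existential sets $E_i\subset I^q$ persistently admit a compatible smooth cell decomposition of $I^q$ into existential cells of fixed types.*

The inclusions are then persistent by (a). We use induction on $q$, the case $q=0$ being (a). Call an existential set *thin* if it has measure zero for $F$. By Step 3, a thin subset of $I^q$ is persistently a finite union of projections of basic manifolds of dimension less than $q$.

Write the $E_i$ as in Step 3. The pieces $\pi_q(B)$ with $\dim B=q$ are open, and their boundaries lie in $\pi_q(\operatorname{cl}B\setminus B)$. By (b), some thin set $D$ persistently contains these boundaries, all other pieces and the faces $z_q=\pm2$. A connected subset of $I^q\setminus D$ is then contained in or disjoint from each $E_i$.

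By (c), $D$ is a union of sets $\pi_q(B)$ with $\dim B<q$ and with $\pi_{q-1}$ of constant rank on $B$. Let $B_1,\dots,B_\mu$ be those of rank $q-1$. The $\pi_{q-1}$-images of the others, and of the frontiers of the $B_j$, lie persistently in a thin set $D'\subset I^{q-1}$. Decompose $I^{q-1}$ compatibly with $D'$.

Over an open cell $C$, each map $\pi_{q-1}|_{B_j}$ is a proper local diffeomorphism, hence a trivial finite covering. The points of $C$ having more preimages than the number of sheets for $F$ form an existential set, which is persistently empty by (a). Thus, over $C$, the set $D$ is a union of a persistently bounded number of smooth graphs.

Refine the decomposition of $I^{q-1}$ compatibly with the existential sets $\{u\mid |D_u|\geqslant\nu\}$, for $\nu$ up to this bound, where $D_u$ is the fibre over $u$. On each open cell, $|D_u|$ is now constant. Two graphs that meet at a point therefore coincide near it, since otherwise $|D_u|$ would increase. Consequently the ordered points
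$$-2=\zeta_0(u)<\dots<\zeta_\nu(u)=2$$
of $D_u$ are smooth functions of $u$. Their graphs and the bands between them are existential, since one can quantify over the entire increasing list of points of $D_u$. The bands are compatible with the $E_i$. Refine the base once more, compatibly with the projections of the sets $E_i\cap\operatorname{graph}\zeta_j$. Over open cells, the graphs are now compatible with the $E_i$ as well.

Each remaining base cell $C$ has dimension $\delta<q-1$. A fixed coordinate projection maps it diffeomorphically onto an open cell of $I^\delta$. Transport the sets $E_i\cap(C\times I)$ to $I^{\delta+1}$, apply the induction hypothesis, and pull the result back. Finally, take a decomposition of $I^{q-1}$ compatible with all base pieces obtained so far, and restrict the graphs and bands to its cells. This completes the induction.

*Step 5. Arbitrary formulas.* By Step 4, the complement of an existential set is persistently existential. Identify $\mathbb R$ with $(-2,2)$ by a smooth semialgebraic diffeomorphism defined without parameters. Polynomial inequalities and the graphs of the restricted $F_i$ then become existential sets, by (J2). Induction on formulas shows that every $\psi(F')$ is persistently existential. Step 4, restricted to the open cube, gives the theorem. □

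COROLLARY 3.2. *For $F\in\mathcal G$, the structure $\mathbb R_F$ is o-minimal and has smooth cell decompositions. For each sentence and each formula $\psi$, the truth value of the sentence and the Hausdorff dimension of $\psi(F')$ are constant for all $F'$ in a neighbourhood of $F$.*

*Proof.* A set defined with parameters is a fibre of a set defined without them, and sentences are the case $q=0$. □

## 4. The Genericity Theorem

We return to the data (1.1). The sets $Y(t)$, $M(t)$ and $L$, the bifurcation points and the critical points are all given by formulas. The next lemma applies to any definable system of the form (1.1), with any number of equations. In particular, it applies to $(U,V)$ and to the system in which an equation $f=c$ is added to $H$.

LEMMA 4.1. *Let $F\in\mathcal G\cap\mathcal B$ and $t\in T$.*

(i) *Let $\Delta(t)$ be the set of $(c,c_0)\in\mathbb R^m\times\mathbb R$ for which the constraints $(H-c,G-c_0)$ have a bifurcation point in $\operatorname{int}X$ at the parameter $t$. Then $\dim\Delta(t)\leqslant m$.*

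(ii) *If $M_{bp}(t)$ is finite, then a definable $C^1$-function $g$ takes only finitely many values at its critical points on $M(t)$.*

*Proof.* We suppress $t$.

(i) Otherwise (O1) gives a $C^1$-selection $x(c,c_0)$ of such bifurcation points on an open set. Since $H(x(c,c_0))=c$, the matrix $D_xH$ has full rank there, and $\xi=\partial x/\partial c_0$ lies in its kernel. Let $y$ be active at $x(c,c_0)$. The function $c_0'\mapsto G(x(c,c_0'),y)-c_0'$ is nonnegative and vanishes at $c_0$. Hence $D_xG\,\xi=1$. So $\xi$ is an EMF-vector, a contradiction.

(ii) Otherwise there is a $C^1$-curve of critical points $x(c)\in M(t)\setminus M_{bp}(t)$ with $g(x(c))=c$. Its velocity satisfies $D_xH\,\dot x=0$ and $Dg\,\dot x=1$. As in (i), it satisfies $D_xG\,\dot x=0$ for every active index. Thus $Dg$ is independent of the rows of $D_xH$. If $\xi$ is an EMF-vector at $x(c)$, then $\xi-(Dg\,\xi)\dot x$ is an EMF-vector for the system with the added equation $g=c$. So $x(c)$ is not critical, a contradiction. □

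THEOREM 4.2. (Genericity Theorem). *Let $F\in\mathcal G\cap\mathcal B$. For every $j\geqslant1$,*
$$\dim\{t\in T\mid |Y_{bp}(t)|+|M_{bp}(t)|\geqslant j\}\leqslant k-j,$$
*where negative dimension means emptiness. Moreover, the number of critical points of $P(t)$ is finite and bounded on $T$.*

*Proof.* Let $T'\subset T$ have dimension $\delta$ and be defined by a formula in which $H$ and $G$ do not occur. We first show that
$$\dim\{t\in T'\mid |M_{bp}(t)|\geqslant j\}\leqslant\delta-j.\tag{4.1}$$
Let $K_1,\dots,K_j\subset\operatorname{int}X$ be disjoint closed boxes with rational corners. Let $T_K$ be the set of $t\in T'$ for which each $K_i$ meets $M_{bp}(t)$. There are countably many choices of boxes, so it suffices to bound $\dim T_K$.

By Lemma 4.1(i), the set
$$A=\{(t,\gamma^1,\dots,\gamma^j)\mid t\in T',\ \gamma^i\in\Delta(t)\text{ for all } i\}$$
has dimension at most $\delta+jm$. Hence there are arbitrarily small $\gamma=(\gamma^1,\dots,\gamma^j)\in\mathbb R^{j(m+1)}$ whose fibre $A_\gamma$ has dimension at most $\delta-j$.

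Choose smooth functions $\chi_i(x)$ with disjoint supports and with $\chi_i=1$ near $K_i$. Define $F'$ by replacing $(H,G)$ with $(H,G)-\sum_i\chi_i\gamma^i$. The set $T_K$ belonging to $F'$ is contained in $A_\gamma$. For small $\gamma$, it has the same dimension as the set $T_K$ belonging to $F$, by Corollary 3.2. This proves (4.1).

The same argument for $(U,V)$ shows that $T_i=\{t\mid |Y_{bp}(t)|\geqslant i\}$ has dimension at most $k-i$. Applying (4.1) with $T'=T_i$, and with $j-i$ in place of $j$, gives the first assertion.

Now apply the argument to the equations $(H,f-c)$ with parameter $(t,c)\in T\times\mathbb R$, perturbing $f$ along with $H$. It shows that each level of $f(\cdot,t)$ contains at most $k+1$ critical points. Since $M_{bp}(t)$ is finite, Lemma 4.1(ii) leaves only finitely many critical levels. The uniform bound follows from (O1). □

REMARK 4.3. The theorem also limits the jumps of the index set. Let $t^\nu\to\bar t$, and suppose that the sets $Y(t^\nu)$ converge in the Hausdorff sense to a compact, possibly empty, set $Y^*$. Then $Y^*\subset Y(\bar t)$. By the Implicit Function Theorem, $Y^*$ contains $Y(\bar t)\setminus Y_{bp}(\bar t)$. Hence $Y(\bar t)$ arises from $Y^*$ by adding at most $k$ isolated points. In this sense, every jump adds at most $k$ ordinary inequality constraints.

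## 5. Deformation of $M(t)$

No definability is needed in this section. The parameter, now called $p$, ranges over a smooth submanifold $Q\subset\mathbb R^l$, possibly with corners. We assume that $H$ and $G$ are smooth, that $p\mapsto Y(p)\subset\hat Y$ has a closed graph and is lsc on $Q$, and that $M(p)\subset\operatorname{int}X$ for all $p\in Q$. Write $M=M|_Q$, and let $\Sigma\subset M$ be the set of bifurcation points.

The idea is to replace $M$ by a homeomorphic set whose boundary is smooth outside $\Sigma$. This removes the edges of Example 1.1. Flowing along EMF-vectors goes back to [7] and is used in [10, Lemma 5.2]. The control by small spheres is modelled on Milnor [19].

THEOREM 5.1. *Let $Q$ be a finite disjoint union of smooth submanifolds $Q_j$ such that:*

(A) *Over $Q_j$, the set $\Sigma$ is the disjoint union of the graphs of finitely many smooth maps $\sigma_{ji}:Q_j\to\mathbb R^n$.*

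(B) *There are continuous functions $\varepsilon_j:Q_j\to(0,\infty)$ such that, for $p\in Q_j$, the function $\rho_{ji}(x,p)=\|x-\sigma_{ji}(p)\|^2$ has no critical point $x$ on $M(p)$ with $0<\|x-\sigma_{ji}(p)\|\leqslant\varepsilon_j(p)$.*

(C) *$\theta:\mathbb R\times Q\to Q$ is a continuous flow preserving every $Q_j$, and its velocity $v(p)=\frac{d}{d\tau}\theta_\tau(p)|_{\tau=0}$ exists and is continuous on $Q$.*

*Then there is a continuous flow on $M$ that covers $\theta$ and preserves $\Sigma$.*

*Proof.* The proof has five steps.

*Step 1. Control sets.* By Lemma 2.1, $M$ and $\Sigma$ are closed in $X\times Q$. Shrink $\varepsilon_j$ so that the closed balls of radius $\varepsilon_j(p)$ around the points $\sigma_{ji}(p)$ are disjoint, and so that $\varepsilon_j(p)\leqslant\operatorname{dist}(p,\operatorname{cl}Q_j\setminus Q_j)$. The sets
$$N_{ji}=\{(x,p)\in M\mid p\in Q_j,\ 0<\|x-\sigma_{ji}(p)\|\leqslant\varepsilon_j(p)\}$$
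are pairwise disjoint, and by (B) they avoid $\Sigma$. They are closed in $M\setminus\Sigma$, because a limit point over $\operatorname{cl}Q_j\setminus Q_j$ is also a limit of points of $\Sigma$.

Let $N$ be their union. Near a point of $N_{ji}$ we extend $\sigma_{ji}$, and hence $\rho_{ji}$, smoothly to all nearby parameters.

*Step 2. A vertical vector field.* Let $O$ be an open neighbourhood of $M\setminus\Sigma$ in $(\operatorname{int}X\times Q)\setminus\Sigma$ on which $D_xH$ has full rank. Then $W=O\cap H^{-1}(0)$ is a smooth manifold, and $M\setminus\Sigma=\{z\in W\mid\varphi(z)\geqslant0\}$.

At $z\in M\setminus\Sigma$, choose an EMF-vector and project it to $\ker D_xH$ at nearby points, as in Lemma 2.1. If $z\in N_{ji}$, do this for the system with the added equation $\rho_{ji}=\text{const}$, which is possible by (B). Use a neighbourhood that meets no control set other than the one, if any, containing $z$. Patch these local fields and the zero field on $W\setminus M$ by a partition of unity.

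The result is a smooth field $\xi$ on $W$, tangent to the fibres over $Q$, such that:

- $\xi(z)$ is an EMF-vector at every $z\in M\setminus\Sigma$,
- $D_x\rho_{ji}\,\xi=0$ on $N_{ji}$.

After multiplication by a positive function we also have
$$\|\xi(z)\|\leqslant\operatorname{dist}\big(z,(\mathbb R^n\times Q)\setminus O\big)\leqslant\operatorname{dist}(z,\Sigma).$$
By Gronwall's inequality, $\xi$ has a complete flow $\xi^\tau$ on $W$, and
$$\|\xi^\tau(z)-z\|\leqslant(e^{|\tau|}-1)\operatorname{dist}(z,\Sigma).\tag{5.1}$$

*Step 3. Smoothing the boundary.* Let $Z=\{z\in W\mid\varphi(z)=0\}$. For $z\in Z$ and small $\tau$, the number $\varphi(\xi^\tau z)$ has the sign of $\tau$, since $\xi(z)$ is an EMF-vector and $Y(p)$ is compact. Hence $\varphi$ has at most one zero along each trajectory.

Let $W_0$ be the union of the trajectories that meet $Z$, and define $\vartheta:W_0\to\mathbb R$ by $\xi^{-\vartheta(z)}(z)\in Z$. Since $\varphi$ is continuous and changes sign at $Z$, the set $W_0$ is open and $\vartheta$ is continuous. Moreover,
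$$\vartheta(\xi^\tau z)=\vartheta(z)+\tau,\qquad M\cap W_0=\{\vartheta\geqslant0\}.$$
The strip $\{0\leqslant\vartheta\leqslant2\}$ is closed in $W$, because $Z$ is closed and the flow is complete.

Choose a smooth function $\vartheta_1$ on $W_0$ with $|\vartheta_1-\vartheta|<\frac14$, and put
$$\vartheta_2(z)=\int_{-1/2}^{1/2}\vartheta_1(\xi^\tau z)\,d\tau .$$
Then $\vartheta_2$ is smooth and $|\vartheta_2-\vartheta|<\frac14$. Its derivative along $\xi$ is $\vartheta_1(\xi^{1/2}z)-\vartheta_1(\xi^{-1/2}z)>\frac12$. Define
$$M^*=M\setminus\{z\in W_0\mid\vartheta_2(z)<1\}.$$
This is a closed subset of $M$ containing $\Sigma$. The set $M^*\setminus\Sigma$ is a region in $W$ bounded by the closed smooth hypersurface $Z^*=\{\vartheta_2=1\}$.

Each trajectory in $W_0$ crosses $Z^*$ once, at a value $\vartheta^*\in(\frac34,\frac54)$ of $\vartheta$ that depends continuously on the trajectory. On each such trajectory, map the $\vartheta$-interval $[0,2]$ affinely and increasingly onto $[\vartheta^*,2]$, and fix all other points of $M$. This defines a bijection $\Psi:M\to M^*$ over the identity of $Q$, which fixes $\Sigma$. Outside $\Sigma$ it is a homeomorphism, since the strip is closed in $W$. By (5.1), $\Psi$ and $\Psi^{-1}$ are continuous at $\Sigma$ as well. It therefore suffices to construct the flow on $M^*$.

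*Step 4. The flow outside $\Sigma$.* Near $z\in M^*\setminus\Sigma$, consider the following functions: the components of $H$; a smooth extension of $\vartheta_2$, if $z\in Z^*$; and $\rho_{ji}$, if $z\in N_{ji}$. Their $x$-gradients at $z$ are linearly independent. For $H$ and $\rho_{ji}$ this follows from (EMFCQ) and (B), and $\xi(z)$ annihilates their gradients but not that of $\vartheta_2$.

Hence, near $z$, there is a smooth matrix function $A_z$ such that $(A_zu,u)$ annihilates the differentials of these functions for all $u\in\mathbb R^l$. Take the neighbourhood so small that it avoids $Z^*$ and each $N_{ji}$ unless $z$ belongs to that set. A partition of unity yields a smooth matrix function $A$ near $M^*\setminus\Sigma$ such that $(Au,u)$ annihilates:

- $DH$,
- $D\vartheta_2$ near $Z^*$,
- $D\rho_{ji}$ on $N_{ji}\cap M^*$, whenever $u$ is tangent to $Q_j$.

For an initial point $(x,p)\in M^*\setminus\Sigma$, solve
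$$\dot x(\tau)=A(x(\tau),\theta_\tau p)\,v(\theta_\tau p).\tag{5.2}$$
The right-hand side is continuous in $(\tau,x,p)$ and locally Lipschitz in $x$. Solutions are therefore unique and depend continuously on $(x,p)$. They stay in $M^*\setminus\Sigma$ as long as they exist.

Let $p\in Q_j$. The set $M^*$ is proper over $Q$, and $\theta_\tau p$ stays in $Q_j$. A solution that ends in finite time must therefore eventually remain in one of the sets $N_{ji}$. There $\rho_{ji}$ is constant and positive along the solution. So the solution stays in a compact subset of $M^*\setminus\Sigma$, a contradiction. Thus (5.2) defines a complete continuous flow $\Theta$ on $M^*\setminus\Sigma$.

*Step 5. Extension to $\Sigma$.* Put $\Theta_\tau(\sigma_{ji}(p),p)=(\sigma_{ji}(\theta_\tau p),\theta_\tau p)$. Let $z^\nu\to z=(\sigma_{ji}(p),p)$ in $M^*$. Fix $\tau_1>0$ and $\delta>0$ with $\delta\leqslant\varepsilon_j(\theta_\tau p)$ for $|\tau|\leqslant\tau_1$. We claim that, for large $\nu$, the $x$-components of $\Theta_\tau z^\nu$ and $\Theta_\tau z$ have distance less than $\delta$ for all $|\tau|\leqslant\tau_1$.

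Otherwise, along a subsequence, the distance equals $\delta$ at times $\tau^\nu\to\tau$, and $\Theta_{\tau^\nu}z^\nu$ converges to a point $z'\in N_{ji}\cap M^*$. In particular, $z'\notin\Sigma$. Step 4 then gives $z^\nu\to\Theta_{-\tau}z'\notin\Sigma$, which contradicts $z\in\Sigma$. Since $\delta$ can be arbitrarily small, $\Theta$ is continuous on $\mathbb R\times M^*$. The required flow is $\Psi^{-1}\Theta_\tau\Psi$. □

## 6. Deformation of $P(t)$

THEOREM 6.1. *For every $k\geqslant1$ there is an open and dense subset $\mathcal S\subset\mathcal B$ such that each $F\in\mathcal S$ has the following properties.*

(i) *All $F'$ in a neighbourhood of $F$ are equivalent to $F$ in the sense of Definition 2.2(ii).*

(ii) *The cube $T$ is a finite disjoint union of smooth submanifolds such that $P(t)$ and $P(t')$ are equivalent whenever $t$ and $t'$ lie in the same one. The set $L$ is a union of these manifolds and contains all those of dimension $k$.*

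(iii) *For every $t\in T$ we have $|Y_{bp}(t)|+|M_{bp}(t)|\leqslant k$, and $P(t)$ has finitely many critical points.*

*Proof.* With a fixed bound on the number of critical points, (iii) is a sentence. By Theorem 4.2 and Corollary 3.2, it holds on an open and dense subset of $\mathcal B$. It remains to show that every nonempty open set $\mathcal U\subset\mathcal B$ contains a nonempty open set on which (i) and (ii) hold.

We add one parameter $s\in[-1,1]$, as in the unfolding arguments of [3], and write $p=(s,t)$. The $(k+1)$-parameter data $\hat F$ whose slices $\hat F_s$ all lie in $\mathcal U$ form a nonempty open set. Choose such an $\hat F$ in the residual set $\mathcal G$ for $k+1$ parameters. Theorem 4.2 applies to it. In Steps 1–3, definability refers to $\mathbb R_{\hat F}$.

*Step 1. The lsc region.* Let $\Lambda$ be the set of $(s,t)$ such that $t$ belongs to the set $L$ of $\hat F_s$. Its fibres over $s$ are relatively open in $T$, and $d_Y$ is continuous over each fibre. By (O2) there is a nondegenerate compact interval $S\subset(-1,1)$ with rational endpoints such that, within $\Omega=S\times T$, the set $\Lambda$ is relatively open and $Y$ is lsc on $\Lambda$. From now on we replace $\Lambda$ by $\Lambda\cap\Omega$.

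*Step 2. Critical values.* Let $R$ be an integer with $|f|<R$ on $X\times\Omega$, and let
$$C=\{(p,f(x,p))\mid p\in\Lambda,\ x\text{ is a critical point of }P(p)\}.$$
This set has finite fibres. It is closed in $\Lambda\times\mathbb R$, by Lemma 2.1 applied to the equations $(H,f-c)$ and by the compactness of $X$.

Triangulate $\Omega$ compatibly with $\Lambda$ so that, over each open simplex $\Delta\subset\Lambda$, the set $C$ is a union of graphs of continuous definable functions. At a point $\bar p\in\Lambda\cap\operatorname{cl}\Delta$, the cluster set of such a function is connected and lies in the finite fibre of $C$ over $\bar p$. So the function extends continuously to $\Lambda\cap\operatorname{cl}\Delta$, and by (O3) to $\Lambda$, with values in $[-R,R]$. Add the constants $\pm R$ and sort pointwise. We obtain continuous definable functions
$$-R=g_0\leqslant g_1\leqslant\dots\leqslant g_N=R$$
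on $\Lambda$ whose graphs cover $C$.

Put $d(p)=\min\{1,\operatorname{dist}(p,\Omega\setminus\Lambda)\}$. The map $\gamma=(d,dg_0,\dots,dg_N)$, extended by zero, is continuous on $\Omega$. Its graph $\Gamma$ is compact and projects homeomorphically onto $\Omega$.

*Step 3. Stratification.* Decompose $\Omega$ into smooth cells, compatibly with $\Lambda$, so that on each cell:

(a) $Y$ is lsc and $\gamma$ is smooth.

(b) The critical points of $P(p)$ form disjoint graphs of smooth maps $\sigma_i(p)$.

(c) Any two of the functions $c_i(p)=f(\sigma_i(p),p)$, together with the $g_\ell$ if the cell lies in $\Lambda$, are either identical or nowhere equal.

(d) There is a continuous $\varepsilon>0$ such that $\|\cdot-\sigma_i(p)\|^2$ has no critical point $x$ with $0<\|x-\sigma_i(p)\|\leqslant\varepsilon(p)$ on the level set $\{x\in M(p)\mid f(x,p)=c_i(p)\}$.

Properties (a)–(c) follow from (O2) for $d_Y$, from Theorem 3.1 and from Theorem 4.2. For (d), the bifurcation points of the level set are critical points of $P(p)$, so there are finitely many. Lemma 4.1(ii) gives a positive radius for each $p$. By (O1), it can be chosen definably and made continuous by refining the cells.

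Take a Verdier stratification of $\Gamma$ by smooth cells, compatible with the parts of $\Gamma$ over the cells of $\Omega$. By (a), its strata project diffeomorphically onto connected submanifolds $\Omega_j$ that partition $\Omega$. These inherit (a)–(d). The function $s$ has finitely many critical values on the strata. Choose an open interval $S'\subset S$ with rational endpoints that contains none of them, and rational numbers $s_0<s_1$ in $S'$.

By (O4), all objects so far can be defined without parameters. The cells, the strata and the graphs of the $\sigma_i$ and of $\gamma$ over the cells come from decompositions as in Theorem 3.1. Their smoothness, and the connectedness of the strata, therefore persist. Every other property listed in Steps 1–3, including (w), is expressed by a sentence. Hence **the same formulas define objects with all these properties for every $\hat F'$ in a neighbourhood $\hat{\mathcal U}$ of $\hat F$.** We may assume that all slices of such $\hat F'$ lie in $\mathcal U$. In Steps 4 and 5 we work with an arbitrary $\hat F'\in\hat{\mathcal U}$.

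*Step 4. A flow on the parameter space.* Apply Theorem 2.3(ii) to the part of $\Gamma$ over $S'$. Multiply the resulting field by a smooth function of $s$ that has compact support in $S'$ and equals $1$ on $[s_0,s_1]$. This gives a complete continuous flow on $\Gamma$. Its projection $\theta$ to $\Omega$ preserves every $\Omega_j$ and has continuous velocity. Moreover,
$$\theta_{s_1-s_0}(s_0,t)=(s_1,h(t))$$
for a homeomorphism $h$ of $T$.

The derivatives of $d$ and $dg_\ell$ along $\theta$ are components of the continuous field on $\Gamma$. Since $d>0$ on $\Lambda$, the derivatives $\dot g_\ell$ along $\theta$ exist and are continuous on $\Lambda$.

*Step 5. Lifting to the problems.* We treat two cases together.

*Case 1:* $Q=\Lambda$, with the flow $\theta$ and the functions $g_\ell$ above.

*Case 2:* $Q$ is a single stratum $\Omega_j$, and $\theta$ is the flow of any smooth vector field on $Q$ with compact support. Here $g_0<\dots<g_N$ denotes the list consisting of $-R$, the distinct functions $c_i$, and $R$.

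Define a flow $\tilde\theta$ on $Q\times\mathbb R$ by
$$\tilde\theta_\tau\big(p,(1-\lambda)g_\ell(p)+\lambda g_{\ell+1}(p)\big)=\big(\theta_\tau p,(1-\lambda)g_\ell(\theta_\tau p)+\lambda g_{\ell+1}(\theta_\tau p)\big),\quad 0\leqslant\lambda\leqslant1,$$
and by $\tilde\theta_\tau(p,c)=(\theta_\tau p,c)$ for $|c|\geqslant R$. By (c), it is well defined and increasing in $c$. Between the graphs, the last component of its velocity is $(1-\lambda)\dot g_\ell+\lambda\dot g_{\ell+1}$. Where $g_\ell=g_{\ell+1}$, we also have $\dot g_\ell=\dot g_{\ell+1}$. The region between two consecutive graphs is a proper quotient of $Q\times[0,1]$. It follows that $\tilde\theta$ and its velocity are continuous.

Partition $Q\times\mathbb R$ into the graphs of the $g_\ell$ over the strata and the complementary bands. Consider the constraints
$$H(x,p)=0,\qquad f(x,p)-c=0,\qquad G(x,y,p)\geqslant0\ \text{ for all } y\in Y(p),$$
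with parameter $(p,c)\in Q\times\mathbb R$. Their total feasible set is the graph of $f$ on $M|_Q$, and their bifurcation points are the critical points of the problems $P(p)$. Hypothesis (A) of Theorem 5.1 follows from (b) and (c), hypothesis (B) is (d), and (C) has just been checked.

We obtain a continuous flow on $M|_Q$ that preserves the critical points and is carried to $\tilde\theta$ by the map $(x,p)\mapsto(p,f(x,p))$. At each time $\tau$, the two flows give equivalences from $P(p)$ to $P(\theta_\tau p)$, which form homeomorphisms over $Q$.

Any two points of a connected manifold are joined by the flow of a compactly supported vector field. So Case 2 shows that all problems over one stratum are equivalent. Now use Case 1 with $\tau=s_1-s_0$ for $(s_0,t)\in\Lambda$, and Case 2 for the other $t$. Since $\Lambda$ is invariant and its slices are the sets $L$, we conclude:
$$\hat F'_{s_0}\ \text{ and }\ \hat F'_{s_1}\ \text{ are equivalent for every }\hat F'\in\hat{\mathcal U}.\tag{6.1}$$

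*Step 6. Conclusion.* Choose a smooth function $\chi(s)$ with $\chi(s_0)=1$ and $\chi(s_1)=0$. For $F'$ sufficiently near $\hat F_{s_0}$, the family
$$\hat F'=\hat F+\chi(s)\,(F'-\hat F_{s_0})$$
lies in $\hat{\mathcal U}$. Its slice at $s_0$ is $F'$, and its slice at $s_1$ is $\hat F_{s_1}$. By (6.1), all these $F'$ are equivalent to the one family $\hat F_{s_1}$. This proves (i) on a nonempty open subset of $\mathcal U$.

For (ii), take the sets $\{t\mid(s_0,t)\in\Omega_j\}$ belonging to $\hat F'$. They are smooth submanifolds, because $s_0$ is a regular value of $s$ on every stratum. By Step 5, the problems over each of them are equivalent, and $L$ is a union of them. Those of dimension $k$ are open, and $Y$ is lsc on them by (a), so they lie in $L$. □

COROLLARY 6.2.

(i) *Let $\mathcal B_{lsc}$ be the interior of the set of data in $\mathcal B$ for which $Y$ is lsc on all of $T$. For an open and dense set of data in $\mathcal B_{lsc}$, the family is structurally stable over the whole of $T$. In particular, for every sufficiently small perturbation, one fibre-preserving homeomorphism $M|_T\to M'|_T$ carries the sets*
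$$\{(x,t)\mid x\text{ is a global (respectively local) minimizer of }P(t)\}$$
*onto the corresponding perturbed sets.*

(ii) *Every $F\in\mathcal S$ is equivalent to a family with polynomial data and rational coefficients. Hence $\mathcal S$ meets only countably many equivalence classes.*

*Proof.* For (i), take $\mathcal S\cap\mathcal B_{lsc}$, where $L=T$. For (ii), polynomial data with rational coefficients are dense in $\mathcal F$. □

**Summary**

For $F\in\mathcal S$ and any number $k$ of parameters, the results are as follows.

| Parameter set | Behaviour of the family | Effect of a small perturbation |
|---|---|---|
| One of the manifolds of Theorem 6.1(ii) | All problems $P(t)$ are equivalent. | Each problem is equivalent to the perturbed one at $h(t)$. |
| $L$, which is open and dense in $T$ | The type may change; each $M(t)$ has at most $k$ bifurcation points. | One homeomorphism matches feasible sets, level sets, critical points and minimizers. |
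| $T\setminus L$, of dimension less than $k$ | The index set may jump, by at most $k$ isolated indices. | $h$ maps it onto $T\setminus L'$ and the individual problems are matched; continuity across it is not asserted. |

For $k=1$, Cases 1, 3, 4 and 5 of [10] take place inside $L$, and Case 2 takes place outside. The condition that separates these cases is thus sufficient for generic structural stability with any number of parameters.
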